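\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\DD}{\mathfrak{D}_{R,d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ERT}{ERT}
\DeclareMathOperator{\SERT}{SERT}
\newcommand{\fERT}{\lfloor\ERT\rfloor}
\newcommand{\cERT}{\lceil\ERT\rceil}

\begin{document}

\title{\textbf{Lossless Representation of Definable Grayscale Images via the Tone-Corrected Euler-Radon Transform}}
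\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler-Radon transform (ERT) represents a $d$-dimensional grayscale image by a function of $d$ variables. It is known to be injective on images with finitely many gray levels. We show that a fixed change of the gray scale makes it injective on all bounded, compactly supported, definable images. For $d\ge2$ and any o-minimal expansion of the real field, the gamma correction $s\mapsto s^\gamma$ has this effect if and only if its restriction to $[1,2]$ is not definable. For semialgebraic images, this means that $\gamma$ is irrational. We also construct a single tone curve, arbitrarily close to the identity and fixing the integers, that works in every such structure. Without correction, the loss of information is severe. For $d\ge2$, any finitely many continuous, compactly supported images can be uniformly approximated by semialgebraic images with exactly the same ERT. Two piecewise continuous definable planar images can be approximated in their class by images with equal ERTs if and only if their difference is continuous. Lastly, under measurability and second-moment assumptions, the corrected transform gives a two-sample test that is consistent against every alternative.\footnote{\textbf{Keywords:} Euler calculus; gamma correction; o-minimal structures; Schapira inversion.

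\textbf{Abbreviations:} ECT, Euler characteristic transform; ERT, Euler-Radon transform; MEC, marginal Euler curve; SELECT, super lifted Euler characteristic transform; SERT, smooth Euler-Radon transform; WECT, weighted Euler curve transform.}
\end{abstract}

\section{Introduction}

Much of what distinguishes one medical scan from another lies in how the intensity varies inside a tissue. A summary that replaces such an image in a statistical analysis should therefore keep its shading as well as its outlines. For binary images, topological data analysis has a summary that keeps everything. The Euler characteristic transform (ECT) of \citet{turner2014} records the Euler characteristic of the part of a shape that lies in each half-space. By the inversion formula of \citet{schapira1995}, it determines every compact definable shape \citep{ghrist2018,curry2022}.

\citet{meng2023} sought a counterpart of the ECT for grayscale images. They asked for a transform that needs no discretization, has the same domain as the ECT, reduces to the ECT on binary images, and behaves simply under rotations and rescalings of the intensity. Their Euler-Radon transform (ERT), built on the real-valued Euler integrals of \citet{baryshnikov2010}, meets these requirements. They proved that it is injective on images with finitely many gray levels and left the general case open. The obstacle is that real-valued Euler integrals do not satisfy the Fubini theorem, on which Schapira's formula rests.

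In this paper, we show that a lossless transform of the desired kind exists and differs from the ERT only by a relabeling of the gray levels. We write $\ERT_\psi(g)=\ERT(\psi\circ g)$, where the increasing function $\psi$, called a tone curve, is fixed in advance. Unless stated otherwise, an image is a bounded, compactly supported function on $\R^d$ that is definable in a given o-minimal expansion of the real field. It need not be continuous. Our contributions are the following:
\begin{enumerate}
\item We determine exactly which gamma corrections give a lossless transform. For $d\ge2$ and $\psi(s)=\operatorname{sgn}(s)|s|^\gamma$, the transform $\ERT_\psi$ is injective if and only if $s^\gamma$ is not definable on $[1,2]$ (Theorem~\ref{thm:gamma}). Thus $\gamma=\sqrt2$ is lossless on semialgebraic images, and no rational $\gamma$ is. These transforms extend the ECT, commute with orthogonal maps, and are homogeneous of degree $\gamma$.

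\item For each $k$, we construct a tone curve arbitrarily $C^k$-close to the identity for which $\ERT_\psi$ is injective in every dimension and every o-minimal expansion of the real field (Theorem~\ref{thm:universal}). This transform equals the ERT on all integer-valued images.

\item We show how much the uncorrected ERT loses. For $d\ge2$, any finitely many continuous images can be given one and the same ERT by arbitrarily small uniform perturbations (Theorem~\ref{thm:collisions}). In particular, the ERT itself is not injective. For piecewise continuous planar images, we find the only obstruction to such perturbations: the ERT retains the jumps of the image (Theorem~\ref{thm:edges}).

\item Under measurability and second-moment assumptions, we deduce that a lossless tone curve makes the full permutation test of \citet{meng2023} consistent against every alternative (Theorem~\ref{thm:test}).
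\end{enumerate}
These results concern exact recovery. For $d\ge2$, no tone curve gives an inverse that is uniformly continuous in the supremum norms (Remark~\ref{rem:unstable}).

Section~\ref{sec:review} reviews earlier representations. Section~\ref{sec:corrected} defines the corrected transform and states the invertibility theorems. Section~\ref{sec:uncorrected} treats the uncorrected ERT, and Section~\ref{sec:example} gives an example. Section~\ref{sec:inference} turns to hypothesis testing, and Section~\ref{sec:discussion} lists open questions. Appendix~\ref{app:proofs} contains the proofs.

\section{Representations of Grayscale Images}\label{sec:review}

The Euler-type transforms known to be injective either restrict the gray levels or add a variable. The weighted Euler curve transform (WECT) of \citet{jiang2020} is of the first kind: it is injective on weighted simplicial complexes. So is Theorem~3.5 of \citet{meng2023}, which covers definable images with finitely many values. \citet{ji2023} described the failure of injectivity for integer-valued functions without compact support. \citet{jimeng2023} proved that the ERT is right continuous in the height variable and can be recovered from its smoothed version. We use a variant of their right-continuity argument.

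The super lifted Euler characteristic transform (SELECT) of \citet{kirveslahti2023} is of the second kind. It stores the ECT of every superlevel set. It is injective on definable images, but it is a function of $d+1$ variables. Integrating out the level gives their marginal Euler curve (MEC), which for nonnegative images is the floor version of the ERT. Those authors point out that transforms based on real-valued Euler integration may fail to be invertible.

Tone curves already occur in Euler calculus. They are the coefficient functions in the Hadwiger theorem of \citet{baryshnikov2013}. Integrating Euler characteristics against a kernel, here $d\psi$, is also the idea behind the hybrid transforms of \citet{lebovici2022}. What we add is that one fixed kernel can remove the level variable of the SELECT without losing any information.

\section{Tone-Corrected Euler-Radon Transform of Grayscale Functions}\label{sec:corrected}

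\subsection{Outline}

Let $f$ and $g$ be two images, and fix a half-space. The Euler characteristics of their superlevel sets inside the half-space change at finitely many gray levels $u_1,\ldots,u_n$. As the half-space varies in a suitable open set, we have
\begin{align}\label{eq:outline}
\ERT_\psi(f)-\ERT_\psi(g)=\sum_{i=1}^n c_i\,\psi(u_i),
\end{align}
where the $c_i$ are constants and the $u_i$ are definable functions of the half-space.

If $\psi$ is the identity, this sum can vanish although its terms have different level sets, as in $u+v-(u+v)=0$. Such identities are called abelian relations in web geometry \citep{pereira2015}. We choose $\psi$ so that the terms in Eq.~\eqref{eq:outline} can cancel only when the corresponding $u_i$ are proportional. Each group of canceling terms then depends on a single function, and for such groups enough of the Fubini theorem survives to run Schapira's inversion. The main technical step is to pass from generic half-spaces to the exceptional ones, which Euler integration cannot ignore.

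\subsection{Euler Calculus via O-minimal Structures}

\paragraph*{O-minimal Structures.} We fix an o-minimal structure $\OO$ on $\R$ and call its members definable. Throughout the paper, we make the following assumption.

\begin{assumption}\label{ass:semialgebraic}
The structure $\OO$ contains all semialgebraic sets.
\end{assumption}

\noindent A definable function with finitely many real values is called constructible. A constructible function on $\R$ is called a step function. The Euler characteristic $\chi$ is finitely additive and equals $(-1)^k$ on a $k$-dimensional cell, so it vanishes on half-open intervals. The Euler integral $\int\phi\,d\chi=\sum_a a\,\chi(\{\phi=a\})$ is linear on constructible functions. We use the following facts \citep[Chapters 3, 4, 6 and 7]{dries1998}:
\begin{enumerate}
\item[(O1)] \emph{Cell decomposition.} For each finite $k$, finitely many definable sets and functions admit a common finite cell decomposition such that the functions are $C^k$ on each cell.
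\item[(O2)] \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item[(O3)] \emph{Fubini theorem.} If $\phi$ is constructible on $W$ and $w:W\to W'$ is definable, then $r\mapsto\int_{w^{-1}(r)}\phi\,d\chi$ is constructible, and its Euler integral is $\int_W\phi\,d\chi$.
\end{enumerate}

\paragraph*{Euler Integration over Definable Functions.} Let $g$ be a bounded definable function on a bounded definable set $A$. By Proposition~2 of \citet{baryshnikov2010}, its floor and ceiling integrals are
\begin{align}\label{eq:integrals}
\begin{aligned}
\int_A g\,\lfloor d\chi\rfloor&=\int_\R\Big\{\chi\big(A\cap\{g\ge s\}\big)-\chi(A)\one_{s<0}\Big\}\,ds,\\
\int_A g\,\lceil d\chi\rceil&=\int_\R\Big\{\chi\big(A\cap\{g> s\}\big)-\chi(A)\one_{s<0}\Big\}\,ds.
\end{aligned}
\end{align}
Their average is denoted by $\int_A g\,[d\chi]$.

\paragraph*{The ERT.} Let $B$ be the open ball of radius $R$ about the origin of $\R^d$. Let $\DD$ be the class of bounded definable functions on $\R^d$ whose support is a compact subset of $B$. For $\nu\in\Sph^{d-1}$ and $t\in\R$, put $H_{\nu,t}=\{x:x\cdot\nu\le t\}$. The ERT of $g\in\DD$ is
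\begin{align*}
\ERT(g)(\nu,t)=\int_{B\cap H_{\nu,t}}g\,[d\chi].
\end{align*}
It is determined by its values on $Y_R=\Sph^{d-1}\times[-R,R]$. This is the definition of \citet{meng2023}, with the height variable shifted by $R$. The floor and ceiling integrals give transforms $\fERT$ and $\cERT$. Eq.~\eqref{eq:integrals} yields the following properties:
\begin{enumerate}
\item[(E1)] All three transforms are additive on images with disjoint supports.
\item[(E2)] They are positively homogeneous, and $\fERT(-g)=-\cERT(g)$.
\item[(E3)] They are additive on a sum $g+c$ in which $c\in\DD$ is constructible.
\end{enumerate}
For (E3), note that adding a constant $a$ to $g$ on $A$ adds $a\chi(A)$ to both integrals \citep[see also][Lemma B.1]{meng2023}.

\subsection{Tone-Corrected Euler-Radon Transform}

\paragraph*{Definition of the Corrected ERT.} A \textbf{tone curve} is an odd increasing homeomorphism $\psi:\R\to\R$ with $\psi(1)=1$. The \textbf{gamma correction} with exponent $\gamma>0$ is the tone curve $\psi_\gamma(s)=\operatorname{sgn}(s)|s|^\gamma$.

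The function $\psi\circ g$ need not be definable, but it has the same superlevel sets as $g$. Hence Eq.~\eqref{eq:integrals} still makes sense for it, and we define $\ERT_\psi(g)=\ERT(\psi\circ g)$. With $A=B\cap H_{\nu,t}$, a change of variables gives
\begin{align}\label{eq:corrected}
\ERT_\psi(g)(\nu,t)=\int_\R\left\{\frac{\chi(A\cap\{g\ge s\})+\chi(A\cap\{g>s\})}{2}-\chi(A)\one_{s<0}\right\}d\psi(s).
\end{align}
By (O3), this is a bounded Borel function of $(\nu,t)$. Its smooth version is
\begin{align*}
\SERT_\psi(g)(\nu,t)=\int_{-R}^t\ERT_\psi(g)(\nu,\tau)\,d\tau-\frac{t+R}{2R}\int_{-R}^R\ERT_\psi(g)(\nu,\tau)\,d\tau.
\end{align*}

\paragraph*{Properties of the Corrected ERT.} Since $\psi$ fixes $0$ and $1$, the corrected transform of a binary image is its ECT. For an orthogonal matrix $O$, we have $\ERT_\psi(g\circ O^{-1})(\nu,t)=\ERT_\psi(g)(O^{-1}\nu,t)$. Gamma corrections also satisfy
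\begin{align*}
\ERT_{\psi_\gamma}(\lambda g)=\psi_\gamma(\lambda)\,\ERT_{\psi_\gamma}(g)\qquad\text{for all }\lambda\in\R.
\end{align*}
Therefore, as in \citet[Section 6]{meng2023}, images can be aligned and rescaled without recomputing their transforms.

\paragraph*{Invertibility of the Corrected ERT.} We call $\ERT_\psi$ \textbf{lossless} on $\DD$ if any two images whose transforms agree almost everywhere on $Y_R$ are equal at every point. In that case, $\SERT_\psi$ has the same property. Indeed, suppose that the smooth transforms agree almost everywhere. For almost every $\nu$, the difference of the unsmoothed transforms is then essentially constant in $t$, and it vanishes near $t=-R$.

The next definition makes the outline precise.

\begin{definition}\label{def:separating}
A tone curve $\psi$ is \textbf{separating} for $\OO$ if it has the following property. Suppose that $u_1,\ldots,u_n$ are definable functions on an open definable set $U\subseteq\R^m$, that $c_1,\ldots,c_n\in\R$, and that
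\begin{align}\label{eq:relation}
\sum_{i=1}^n c_i\,\psi(u_i)=0\quad\text{on }U.
\end{align}
Then, up to a null set, $U$ is a finite disjoint union of open definable sets $V$, on each of which $\{1,\ldots,n\}$ splits into classes $J$ such that:
\begin{enumerate}
\item[(i)] the functions $u_i$ with $i\in J$ are constant multiples of one of them;
\item[(ii)] $\sum_{i\in J}c_i\psi(u_i)=0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:criterion}
If $\psi$ is separating for $\OO$, then $\ERT_\psi$ is lossless on $\DD$ for all $R$ and $d$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:criterion}. In the other direction, a lossless tone curve must lie outside the structure that describes the images.

\begin{proposition}\label{prop:definable}
Let $d\ge2$. If the restriction of $\psi$ to some nondegenerate interval is definable, then $\ERT_\psi$ is not injective on $\DD$.
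\end{proposition}

\noindent For gamma corrections, these two statements leave no gap.

\begin{theorem}\label{thm:gamma}
Let $d\ge2$ and $\gamma>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\ERT_{\psi_\gamma}$ is lossless on $\DD$;
\item[(ii)] $\ERT_{\psi_\gamma}$ is injective on $\DD$;
\item[(iii)] the function $s\mapsto s^\gamma$ on $[1,2]$ is not definable in $\OO$;
\item[(iv)] $\psi_\gamma$ is separating for $\OO$.
\end{enumerate}
When $\OO$ consists of the semialgebraic sets, these conditions hold if and only if $\gamma$ is irrational.
\end{theorem}

\noindent Semialgebraic images include pixel arrays and their piecewise polynomial interpolants of every degree and resolution. Larger structures need other tone curves. For example, by Proposition~\ref{prop:definable}, no tone curve that is real analytic on some interval is lossless on globally subanalytic images in dimension $d\ge2$. The next theorem covers all structures at once.

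\begin{theorem}\label{thm:universal}
For every integer $k\ge1$ and every $\eps>0$, there is a tone curve $\psi$ of class $C^k$ such that:
\begin{enumerate}
\item[(i)] $\|\psi-\operatorname{id}\|_{C^k(\R)}\le\eps$, and $\psi(n)=n$ for all $n\in\Z$;
\item[(ii)] $\psi$ is separating for every o-minimal structure satisfying Assumption~\ref{ass:semialgebraic}.
\end{enumerate}
Consequently, $\ERT_\psi$ is lossless on $\DD$ for every such structure and all $R$ and $d$, and it equals the ERT on integer-valued images.
\end{theorem}

\noindent The results of this subsection hold, with the same proofs, for the floor and ceiling versions of the transform.

\section{Information Retained by the Uncorrected ERT}\label{sec:uncorrected}

One might hope that images with equal ERTs at least look alike. The following theorem shows that they need not.

\begin{theorem}\label{thm:collisions}
Let $d\ge2$ and $\eps>0$. Let $f_1,\ldots,f_m$ be continuous functions, not necessarily definable, with compact support in $B$. Then there are continuous semialgebraic images $g_1,\ldots,g_m\in\DD$ such that $\|g_i-f_i\|_\infty\le\eps$ for all $i$ and
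\begin{align*}
\ERT(g_1)=\cdots=\ERT(g_m)\quad\text{at every point }(\nu,t).
\end{align*}
The same equalities hold for $\fERT$ and $\cERT$. If the $f_i$ are nonnegative, then so are the $g_i$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:collisions}. We first approximate each $f_i$ by an image whose transform is a difference of semiconvex functions. We then surround the images by a frame of many faint convex bumps. Small changes in the shapes of these bumps cancel the differences between the transforms exactly.

In the plane, we can say precisely which pairs of images can be confused in this way, even when they have edges. Call an image \textbf{piecewise continuous} if it is a finite sum $\sum_j v_j\one_{A_j}$, where each $v_j$ is continuous and definable on $\R^d$ and each $A_j\subseteq B$ is definable.

\begin{theorem}\label{thm:edges}
Let $f,g\in\mathfrak{D}_{R,2}$ be piecewise continuous. The following are equivalent:
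\begin{enumerate}
\item[(i)] $f-g$ is continuous;
\item[(ii)] for every $\eps>0$, there are piecewise continuous $f',g'\in\mathfrak{D}_{R,2}$ with $\|f'-f\|_\infty\le\eps$, $\|g'-g\|_\infty\le\eps$ and $\ERT(f')=\ERT(g')$.
\end{enumerate}
In particular, $\ERT(f)=\ERT(g)$ implies that $f-g$ is continuous.
\end{theorem}

\noindent This explains why the planar ERT is injective on piecewise constant images: such an image is determined by its jumps. The restriction to $d=2$ is needed. Take two distinct continuous planar images with equal ERTs, place them on a plane in $\R^d$ with $d\ge3$, and extend them by zero. The resulting images have equal ERTs and a discontinuous difference.

\begin{remark}\label{rem:unstable}
Let $\psi$ be any tone curve, and let $g_1\ne g_2$ be as in Theorem~\ref{thm:collisions}. The semialgebraic images $\psi^{-1}(\lfloor ng_i\rfloor/n)$, for $i=1,2$, converge uniformly to distinct limits as $n\to\infty$. Their corrected transforms are Riemann sums for the floor integrals in Eq.~\eqref{eq:integrals}. The integrands there are uniformly bounded and have a uniformly bounded number of jumps, so these transforms differ by $O(1/n)$ uniformly in $(\nu,t)$. Thus $\ERT_\psi$ has no inverse that is uniformly continuous in the supremum norms.
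\end{remark}

\section{A Proof-of-Concept Example}\label{sec:example}

A correction is needed already for bilinear interpolation. Let $d=2$, $R=2$ and $Q=[-1,1]^2$, and consider the tent
\begin{align*}
\Lambda(x)=4\,(1-|x_1|)_+\,(1-|x_2|)_+,\qquad\text{where }a_+=\max\{a,0\}.
\end{align*}
It is log-concave, so its positive superlevel sets are convex. For every closed half-plane $H$, we have
\begin{align}\label{eq:depth}
\max_H\Lambda=\min\{4,\ 2\operatorname{area}(Q\cap H)\}.
\end{align}
This is a form of the known formula for the half-space depth of a square \citep{rousseeuw1999}. To check it, suppose first that $Q\cap H$ is a corner triangle with legs $a$ and $b$. The maximum is then $ab$, attained at the midpoint of the hypotenuse. If $Q\cap H$ is a trapezoid of mean height $h\le1$, the maximum is $4h$, attained at the midpoint of the cutting side. If the area is at least $2$, then $H$ contains the center of $Q$.

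Eq.~\eqref{eq:depth} and Eq.~\eqref{eq:bump} below give
\begin{align*}
\ERT(\Lambda)(\nu,t)=\operatorname{area}(Q\cap H_{\nu,t}).
\end{align*}
By scaling, the same identity holds for the tent over any square whose height equals the area of the square. Divide $Q$ into $n^2$ equal squares, and let $\Lambda_n$ be the sum of their tents. Since area is additive, all the $\Lambda_n$ have the same ERT, although $\max\Lambda_n=4/n^2$. For $n=1$ and $n=2$, these images are the bilinear interpolants of the zero-padded pixel arrays
\begin{align*}
\begin{pmatrix}1&2&1\\2&4&2\\1&2&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0&1\\0&0&0\\1&0&1\end{pmatrix}.
\end{align*}
After a gamma correction, the transform of $\Lambda_n$ at $t=R$ is $4^\gamma n^{2-2\gamma}$. Hence every $\gamma\ne1$ separates these particular images. By Theorem~\ref{thm:gamma}, each rational $\gamma$ confuses some other semialgebraic pair, and no irrational $\gamma$ does.

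\section{Statistical Inference of Grayscale Functions}\label{sec:inference}

Let $\mathbb{P}^{(1)}$ and $\mathbb{P}^{(2)}$ be probability measures on a space $(\Omega,\mathscr{F})$ of images, where $\Omega\subseteq\DD$. We observe $n$ independent images $g^{(j)}_1,\ldots,g^{(j)}_n$ from each $\mathbb{P}^{(j)}$, with the two samples independent, and test
\begin{align*}
H_0:\ \mathbb{P}^{(1)}=\mathbb{P}^{(2)}\qquad\text{vs.}\qquad H_1:\ \mathbb{P}^{(1)}\ne\mathbb{P}^{(2)}.
\end{align*}
For $d\ge2$, no test based on the uncorrected ERT can detect all alternatives. By Theorem~\ref{thm:collisions}, any two finitely supported distributions of continuous images can be perturbed slightly so that every observation has the same transform.

Let $X$ denote $\ERT_\psi$ or $\SERT_\psi$, viewed as a map from $\Omega$ to $L^2(Y_R)$.

\begin{assumption}\label{ass:moments}
The space $(\Omega,\mathscr{F})$ is standard Borel, the map $X$ is measurable, and $\|X\|^2$ is integrable with respect to $\mathbb{P}^{(1)}$ and $\mathbb{P}^{(2)}$.
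\end{assumption}

\noindent Following \citet{robinson2017} and Algorithm~3 of \citet{meng2023}, we use the within-group loss
\begin{align*}
\mathcal{L}_0=\frac{1}{2n(n-1)}\sum_{j=1}^2\sum_{k,l=1}^n\big\|X(g_k^{(j)})-X(g_l^{(j)})\big\|.
\end{align*}
Fix $\alpha\in(0,1)$ and an integer $\Pi\ge1/\alpha$. Let $\mathcal{L}_1,\ldots,\mathcal{L}_\Pi$ be the losses after independent uniform permutations of the group labels. The test rejects $H_0$ when $1+\#\{k\ge1:\mathcal{L}_k\le\mathcal{L}_0\}\le\alpha(1+\Pi)$.

\begin{theorem}\label{thm:test}
Suppose that $\psi$ is separating for $\OO$ and that Assumption~\ref{ass:moments} holds. Then the test has level at most $\alpha$, and its power tends to $1$ as $n\to\infty$ whenever $\mathbb{P}^{(1)}\ne\mathbb{P}^{(2)}$.
\end{theorem}

\noindent The proof combines Theorem~\ref{thm:criterion} with the standard argument for energy tests \citep{szekely2013,lyons2013}.

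\section{Discussion}\label{sec:discussion}

A definable grayscale image can be represented without loss by an Euler transform on the same domain as the ECT. The extra variable of the SELECT can be replaced by a fixed tone curve. For $d\ge2$, some correction is necessary, and it cannot be definable on any interval in the structure that describes the images. We leave the following questions open:
\begin{enumerate}
\item Remark~\ref{rem:unstable} rules out a uniform stability estimate over all images. What is the best estimate on a fixed spline space, and which tone curve achieves it?
\item Is there a nonzero continuous definable image whose uncorrected ERT vanishes identically? The common transform in Theorem~\ref{thm:collisions} is produced by the construction and is not prescribed in advance.
\item Which discontinuities does the uncorrected ERT retain when $d\ge3$?
\end{enumerate}

\appendix

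\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:criterion}}\label{app:criterion}

For a step function $h$, let $h^+(r)$ and $h^-(r)$ denote its right and left limits at $r$. The following lemma is the part of the Fubini theorem that we need. It is related to Corollary~8 of \citet{baryshnikov2010}.

\begin{lemma}\label{lem:onevariable}
Let $w:W\to\R$ be bounded and definable, and let $\sigma\in\{+,-\}$. There are finitely many integers $m_k$ and points $r_k\in\overline{w(W)}$ such that, for every step function $h$,
\begin{align*}
\int_W h^\sigma(w(y))\,d\chi(y)=\sum_k m_k\,h^\sigma(r_k).
\end{align*}
\end{lemma}

\begin{proof}
By (O3), the left side equals $\int_\R\chi(w^{-1}(r))\,h^\sigma(r)\,d\chi(r)$. The function $r\mapsto\chi(w^{-1}(r))$ is an integer combination of indicators of points and bounded open intervals contained in $w(W)$. A point $r$ contributes $h^\sigma(r)$.

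An interval $(a,b)$ splits into pieces $(a,a_1),[a_1,a_2),\ldots,[a_l,b)$ on which $h^+$ is constant. Half-open intervals have Euler characteristic zero, so $\int_{(a,b)}h^+\,d\chi=-h^+(a)$. Likewise, $\int_{(a,b)}h^-\,d\chi=-h^-(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Suppose that $f,g\in\DD$ and that $\ERT_\psi(f)=\ERT_\psi(g)$ almost everywhere on $Y_R$. Since the transforms are constant for $t$ near and beyond $R$, and vanish for $t\le-R$, they agree almost everywhere on $\Sph^{d-1}\times\R$. For $s\in\R$, define
\begin{align}\label{eq:phi}
\phi_s=\tfrac12\big(\one_{f\ge s}+\one_{f>s}\big)-\tfrac12\big(\one_{g\ge s}+\one_{g>s}\big).
\end{align}
This constructible function is supported in $B$, and it vanishes when $|s|>K:=\max\{\|f\|_\infty,\|g\|_\infty\}$. Moreover,
\begin{align}\label{eq:layercake}
\int_\R\phi_s(x)\,d\psi(s)=\psi(f(x))-\psi(g(x)).
\end{align}
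For $y=(\xi,t)\in\R^{d+1}$, put $\ell_y(x)=t-\xi\cdot x$ and
\begin{align*}
D(y,s)=\int_{\{\ell_y\ge0\}}\phi_s\,d\chi.
\end{align*}
By (O3), $D$ is constructible. It is unchanged when $y$ is multiplied by a positive number. Hence Eq.~\eqref{eq:corrected} gives $\int_\R D(y,s)\,d\psi(s)=0$ for almost every $y\in\R^{d+1}$. We will prove the stronger statement that
\begin{align}\label{eq:null}
\int_\R\left(\int_Z D(y,s)\,d\chi(y)\right)d\psi(s)=0\qquad\text{for every definable }Z\subseteq\R^{d+1}.
\end{align}

\emph{Step 1: generic half-spaces.} Take a cell decomposition of $\R^{d+1}\times\R$ compatible with $\{|s|\le K\}$ and with the level sets of $D$. Over each open cell $U\subseteq\R^{d+1}$, it gives continuous definable functions $u_1<\cdots<u_n$ with values in $[-K,K]$ and constants $c_i$, possibly zero, such that
\begin{align*}
D(y,s)=\sum_{i=1}^n c_i\one_{s<u_i(y)}\qquad\text{for }y\in U\text{ and }s\notin\{u_1(y),\ldots,u_n(y)\}.
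\end{align*}
Since $D$ vanishes for $s<-K$, we have $\sum_ic_i=0$. Thus $\int_\R D(y,s)\,d\psi(s)=\sum_ic_i\psi(u_i(y))$. This continuous function vanishes almost everywhere on $U$, and hence everywhere on $U$.

Now apply Definition~\ref{def:separating} to each $U$. We obtain finitely many disjoint open definable sets $V$ that cover $\R^{d+1}$ up to a null set. On each $V$, the indices split into classes $J$ with $u_i=\lambda_iw_J$ for $i\in J$, where $w_J$ is bounded and definable. After a further use of (O1), each $w_J$ is $C^1$ and either is constant or has nowhere vanishing gradient on $V$. Put
\begin{align*}
h_{J,s}(r)=\sum_{i\in J}c_i\big(\one_{s<\lambda_ir}-\one_{s<0}\big).
\end{align*}
Then
\begin{align}\label{eq:generic}
D(y,s)=\sum_Jh_{J,s}(w_J(y))\qquad\text{for }y\in V\text{ and }s\notin\{u_1(y),\ldots,u_n(y)\}.
\end{align}
For fixed $r$, we have $h^\pm_{J,s}(r)=h_{J,s}(r)$ for all but finitely many $s$. The measure $d\psi$ has no atoms. Therefore, condition (ii) of Definition~\ref{def:separating} and the continuity of $\psi$ give
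\begin{align}\label{eq:classnull}
\int_\R h^\pm_{J,s}(r)\,d\psi(s)=\sum_{i\in J}c_i\psi(\lambda_ir)=0\qquad\text{for all }r\in\overline{w_J(V)}.
\end{align}
Let $S$ be the finite set of values of those $u_i$ that are constant on their set $V$.

\emph{Step 2: approaching an arbitrary half-space.} Let $C$ be the nonempty open cone of all $a\in\R^{d+1}$ with $\ell_a>0$ on $\overline B$. Fix $y\in\R^{d+1}$. For $a,b\in C$, consider the curve
\begin{align*}
y_\eps=y+\eps a+\eps^2b,\qquad\eps\ge0.
\end{align*}
Call $\eps>0$ bad if $y_\eps$ lies in none of the sets $V$, or if it lies in some $V$ and $\nabla w_J(y_\eps)\cdot\frac{d}{d\eps}y_\eps=0$ for a nonconstant $w_J$ on $V$.

For fixed $\eps>0$, the map $(a,b)\mapsto(y_\eps,\frac{d}{d\eps}y_\eps)$ is an affine bijection of $\R^{2d+2}$. So $\eps$ is bad only for a null set of pairs $(a,b)$. By the Fubini theorem for Lebesgue measure, almost every pair has a null set of bad values of $\eps$. That set is definable, so it is finite. By (O2), we can choose a pair $(a,b)\in C\times C$ with finitely many bad values as a definable function of $y$.

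With this choice, $y_\eps$ stays in a single set $V=V(y)$ for all small $\eps>0$, and each nonconstant $w_J$ is strictly monotone along it. Put $\overline w_J(y)=\lim_{\eps\downarrow0}w_J(y_\eps)\in\overline{w_J(V)}$. Let $\sigma_J(y)$ be $+$ or $-$ according to whether the limit is approached from above or from below. For constant $w_J$, put $\sigma_J(y)=+$. All these data depend definably on $y$.

We claim that, for every $s$,
\begin{align}\label{eq:rightcont}
D(y_\eps,s)=D(y,s)\qquad\text{for all sufficiently small }\eps>0.
\end{align}
For $x\in B$, the function $\eps\mapsto\ell_{y_\eps}(x)$ increases strictly to infinity. Hence there is a definable $\rho:B\to[0,\infty)$ with $B\cap\{\ell_{y_\eps}\ge0\}=\{\rho\le\eps\}$ for all $\eps\ge0$. By (O3),
\begin{align*}
D(y_\eps,s)-D(y,s)=\int_{(0,\eps]}\left(\int_{\{\rho=r\}}\phi_s\,d\chi\right)d\chi(r).
\end{align*}
The inner integral is a step function of $r$, so it is constant on $(0,\eps]$ for small $\eps$. Since $\chi((0,\eps])=0$, Eq.~\eqref{eq:rightcont} follows. This is the argument of \citet[Theorem 3.1]{jimeng2023}.

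\emph{Step 3: proof of Eq.~\eqref{eq:null}.} Let $s\notin S$. Each $u_i$ on $V(y)$ either is a constant in $S$ or is strictly monotone along $y_\eps$. Thus $s\ne u_i(y_\eps)$ for all small $\eps>0$, and Eqs.~\eqref{eq:generic} and \eqref{eq:rightcont} give
\begin{align}\label{eq:everywhere}
D(y,s)=\sum_Jh_{J,s}^{\sigma_J(y)}\big(\overline w_J(y)\big)\qquad\text{for every }y\in\R^{d+1}.
\end{align}
Here the sum runs over the classes on $V(y)$. When $w_J$ is constant, we have used that $h_{J,s}$ is continuous at its value, which holds because $s\notin S$.

Partition $Z$ into finitely many definable sets on which $V(y)$ and all the signs $\sigma_J(y)$ are constant. Apply Lemma~\ref{lem:onevariable} to each $\overline w_J$ on each of these sets. By Eq.~\eqref{eq:everywhere}, for $s\notin S$, the integral $\int_ZD(y,s)\,d\chi(y)$ is a finite sum of terms $m\,h^\sigma_{J,s}(r)$. The data $m$, $J$, $\sigma$ and $r\in\overline{w_J(V)}$ do not depend on $s$. Each term has integral zero against $d\psi$ by Eq.~\eqref{eq:classnull}. This proves Eq.~\eqref{eq:null}.

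\emph{Step 4: inversion.} We now use Schapira's argument \citep{schapira1995,ghrist2018}. Fix $x\in\R^d$, and let $Z_x=\{(\nu,x\cdot\nu):\nu\in\Sph^{d-1}\}$. For $x'\ne x$, the set $\{\nu\in\Sph^{d-1}:x'\cdot\nu\le x\cdot\nu\}$ is a closed hemisphere and has Euler characteristic $1$. For $x'=x$, it is the whole sphere and has Euler characteristic $1+(-1)^{d-1}$. Therefore, (O3) gives
\begin{align*}
\int_{Z_x}D(y,s)\,d\chi(y)=(-1)^{d-1}\phi_s(x)+\int_{\R^d}\phi_s\,d\chi.
\end{align*}
The last integral is $D(y_*,s)$ with $y_*=(0,\ldots,0,1)$. Applying Eq.~\eqref{eq:null} to $Z_x$ and to $\{y_*\}$, we obtain $\int_\R\phi_s(x)\,d\psi(s)=0$. By Eq.~\eqref{eq:layercake}, $\psi(f(x))=\psi(g(x))$, and so $f(x)=g(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}

The implication (i)$\Rightarrow$(ii) is trivial, and (iv)$\Rightarrow$(i) is Theorem~\ref{thm:criterion}. The implication (ii)$\Rightarrow$(iii) is Proposition~\ref{prop:definable}, which is proved independently in Appendix~\ref{app:definable}. For (iii)$\Rightarrow$(iv), we use the classical argument for the linear independence of exponentials over a differential field \citep[compare][]{kolchin1968}.

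\begin{proof}
Assume (iii), and suppose that Eq.~\eqref{eq:relation} holds for $\psi_\gamma$. By (O1), it suffices to work on an open cell $V$ with the following properties. Each $u_i$ is $C^1$ and is either identically zero or nowhere zero. Each ratio of two nonzero $u_i$ either is constant or has nowhere vanishing gradient.

Put the zero functions in one class, and group the others by proportionality. For each nonzero class $J$, let $v_J>0$ be the absolute value of one of its members. Since $\psi_\gamma$ is multiplicative, $\sum_{i\in J}c_i\psi_\gamma(u_i)=a_Jv_J^\gamma$ for a constant $a_J$. We know that $\sum_Ja_Jv_J^\gamma=0$, and we must show that every $a_J$ is zero.

Suppose not. Consider all identities $\sum_{J\in\mathcal{J}}b_Jv_J^\gamma=0$ that hold on some ball in $V$, where $\mathcal{J}$ is nonempty and the $b_J$ are nowhere vanishing definable functions. Choose one with the fewest terms. It has at least two. After shrinking the ball and dividing by the term with index $J_0$, it takes the form
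\begin{align*}
1+\sum_{J\in\mathcal{J}\setminus\{J_0\}}b_J\,q_J^\gamma=0,\qquad q_J=v_J/v_{J_0},
\end{align*}
with nowhere vanishing definable $C^1$ coefficients $b_J$. Differentiating in the $l$th coordinate gives
\begin{align*}
\sum_{J\in\mathcal{J}\setminus\{J_0\}}\left(\partial_lb_J+\gamma\,b_J\frac{\partial_lq_J}{q_J}\right)q_J^\gamma=0.
\end{align*}
The new coefficients are continuous and definable. If one of them were not identically zero, we could pass to a smaller ball on which it has no zeros and each of the others either has no zeros or vanishes identically. Multiplying by $v_{J_0}^\gamma$ would then give a shorter identity. Hence all the new coefficients vanish, for every $l$.

It follows that each $b_Jq_J^\gamma$ is constant on the ball, so $q_J^\gamma$ is definable there. The image of the map $(q_J,q_J^\gamma)$ is then definable. Since $q_J$ has nonzero gradient, this image is the graph of $s^\gamma$ over a nondegenerate interval in $(0,\infty)$. Finitely many dilates of that interval cover $[1,2]$, and $(\lambda s)^\gamma=\lambda^\gamma s^\gamma$. So $s^\gamma$ is definable on $[1,2]$, which contradicts (iii).

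Finally, $s^\gamma$ is semialgebraic when $\gamma$ is rational. When $\gamma$ is irrational, the exponents $i+j\gamma$, with $i$ and $j$ nonnegative integers, are distinct. The corresponding powers of $s$ are then linearly independent on $[1,2]$. Hence no nonzero polynomial vanishes on the graph of $s^\gamma$ over $[1,2]$, and that graph is not semialgebraic.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

\begin{proof}
We may assume that $\eps<1$. Enumerate the positive rationals that are not integers as $q_1,q_2,\ldots$. Let $\beta_n$ be an odd, compactly supported, piecewise smooth $C^k$ function that vanishes on $\Z$ and is smooth away from $\pm q_n$. We require its $(k+1)$st derivative to jump by $1$ at $q_n$. A localized and antisymmetrized copy of $(s-q_n)_+^{k+1}/(k+1)!$ has these properties. Choose $a_n>0$ with
\begin{align*}
a_{n+1}\le\frac{a_n}{n+1}\qquad\text{and}\qquad\sum_na_n\sum_{j=0}^{k+1}\|\beta_n^{(j)}\|_\infty\le\eps,
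\end{align*}
and put $\psi=\operatorname{id}+\sum_na_n\beta_n$. This is a $C^k$ tone curve satisfying (i). By dominated convergence of difference quotients, $\psi^{(k)}$ has one-sided derivatives everywhere. At $s>0$, the right derivative minus the left derivative is $a(s)$, where $a(q_n)=a_n$ and $a(s)=0$ for all other $s>0$.

Suppose that Eq.~\eqref{eq:relation} holds for functions definable in some o-minimal structure. By (O1), it suffices to work on an open cell $V$ with the following properties. Each $u_i$ is $C^{k+1}$ and either is constant or has no zeros and no critical points. Each difference $|u_i|-|u_j|$ is identically zero or nowhere zero.

Put the constant functions in one class, and group the others according to their absolute values. Since $\psi$ is odd, the sum over a nonconstant class $J$ is $b_J\psi(v_J)$, where $b_J\in\R$ and $v_J>0$ is the common absolute value. The $v_J$ take pairwise distinct values at every point, and $\sum_Jb_J\psi(v_J)$ is constant. It suffices to show that every $b_J$ is zero, because the sum over the constant class then vanishes too.

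Suppose not, and discard the classes with $b_J=0$. Restrict to a short closed segment in $V$, with parameter $\tau$, on which no derivative $v_J'$ vanishes. The $k$th derivative of $\psi\circ v_J$ is $\psi^{(k)}(v_J)(v_J')^k$ plus a $C^1$ function. Comparing its right and left derivatives and summing over $J$, we find that
\begin{align}\label{eq:jumps}
\sum_Jb_J\,v_J'(\tau)^k\,|v_J'(\tau)|\;a(v_J(\tau))=0
\end{align}
at every interior point $\tau$. The numbers $|b_J|\,|v_J'(\tau)|^{k+1}$ are bounded below by some $c>0$, and their sum is bounded above by some $c'$.

Fix an integer $N>c'/c$. For infinitely many $\tau$, some $v_J(\tau)$ is one of the $q_n$. For only finitely many $\tau$ is some $v_J(\tau)$ among $q_1,\ldots,q_N$. Choose an interior $\tau$ of the first kind that is not of the second kind. Let $n>N$ be the least index for which $q_n$ occurs among the values $v_J(\tau)$. It occurs for exactly one $J$. Eq.~\eqref{eq:jumps} then gives $c\,a_n\le c'a_{n+1}\le c'a_n/(n+1)$, a contradiction. This proves (ii), and the last assertion follows from Theorem~\ref{thm:criterion}.
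\end{proof}

\subsection{Proof of Theorem \ref{thm:collisions}}\label{app:collisions}

A \textbf{bump} is a continuous, compactly supported, semialgebraic function $b\ge0$ such that $\{b\ge s\}$ is convex for all $s>0$. Put $M_b(\nu,t)=\max_{H_{\nu,t}}b$. A nonempty compact convex definable set has Euler characteristic $1$, and a nonempty bounded open convex definable set has Euler characteristic $(-1)^d$. Apply this to $\{b\ge s\}\cap H_{\nu,t}$, to $\{b>s\}$, and to $\{b>s\}\setminus H_{\nu,t}$. For a bump supported in $B$, Eq.~\eqref{eq:integrals} gives
\begin{align}\label{eq:bump}
\fERT(b)=M_b,\qquad\cERT(b)=M_b^\dagger,\qquad\text{where }F^\dagger(\nu,t)=(-1)^d\big\{F(\nu,R)-F(-\nu,-t)\big\}.
\end{align}
The linear map $F\mapsto F^\dagger$ is an involution on the functions that vanish at $t=-R$ and are constant at $t=R$.

Let $\|q\|_{C^2}$ be the largest of the suprema of $|q|$, of $|\nabla q|$, and of the operator norm of $\nabla^2q$. We call a function $G$ on $P\subseteq\R^{d+1}$ \textbf{$\kappa$-semiconvex} if every $y_0\in P$ admits a $q\in C^2(\R^{d+1})$ with
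\begin{align*}
\|q\|_{C^2}\le\kappa,\qquad q\le G\text{ on }P,\qquad q(y_0)=G(y_0).
\end{align*}
Such a $G$ is a supremum of $\kappa$-Lipschitz functions, so it is $\kappa$-Lipschitz. We call $G$ semiconvex if it is $\kappa$-semiconvex for some $\kappa$. Finite sums and maxima of semiconvex functions are semiconvex.

\begin{lemma}\label{lem:dc}
Let $\beta(x)=\min_j\{a_j-K|x-x_j|^2\}$ be a finite minimum with $K>0$, and let $b=\beta_+$. On $Y_R$, the function $M_b$ is a difference of two semiconvex semialgebraic functions.
\end{lemma}

\begin{proof}
Put $\mu(\nu,t)=\max_{H_{\nu,t}}\beta$. This function is semialgebraic, and $M_b=\mu_+=(-\mu)_+-(-\mu)$. So it suffices to show that $-\mu$ is semiconvex.

Fix $(\nu_0,t_0)\in Y_R$, and let $x_0$ be the maximizer. Since $\beta$ is concave, there is a multiplier $\lambda\ge0$ such that $\lambda\nu_0$ is a supergradient of $\beta$ at $x_0$ and $\lambda(t_0-x_0\cdot\nu_0)=0$. Both $x_0$ and $\lambda$ are bounded uniformly over $Y_R$. As $\beta+K|x|^2$ is concave, every $x\in H_{\nu,t}$ satisfies
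\begin{align*}
\beta(x)-\beta(x_0)&\le\lambda\nu_0\cdot(x-x_0)-K|x-x_0|^2\\
&\le\lambda(t-t_0)-\lambda x_0\cdot(\nu-\nu_0)-\lambda(x-x_0)\cdot(\nu-\nu_0)-K|x-x_0|^2\\
&\le\lambda(t-t_0)-\lambda x_0\cdot(\nu-\nu_0)+\frac{\lambda^2}{4K}|\nu-\nu_0|^2.
\end{align*}
Thus $-\mu$ has a quadratic minorant with bounded coefficients that touches it at $(\nu_0,t_0)$. Multiplying this minorant by a fixed smooth cutoff equal to $1$ on $Y_R$ completes the proof.
\end{proof}

The next lemma shows that a bump can absorb a small semiconvex function. The perturbed level sets are built as intersections of half-spaces, as in the Wulff construction of convex geometry \citep{schneider2014}. Write $T(a)=\min\{1,a_+\}$.

\begin{lemma}\label{lem:absorb}
Let $G$ be semialgebraic and $\frac1{20}$-semiconvex on $\Sph^{d-1}\times\R$, and suppose that $G(\nu,t)=0$ for $t\notin(-2,-1)$. Then there is a bump $b$ with $0\le b\le1$ and support in $\{|x|\le2\}$ such that $M_b(\nu,t)=T(2+t)+G(\nu,t)$.
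\end{lemma}

\begin{proof}
Put $\kappa=\frac1{20}$ and $N(\nu,t)=2+t+G(\nu,t)$. Then $N$ is strictly increasing in $t$, with $N(\nu,-2)=0$ and $N(\nu,-1)=1$. Hence $T\circ N=T(2+t)+G$. Define
\begin{align*}
\beta(x)=\min_{\nu\in\Sph^{d-1}}N(\nu,x\cdot\nu),\qquad b=T\circ\beta.
\end{align*}
The function $\beta$ is continuous and semialgebraic, and its superlevel sets are intersections of half-spaces. Taking $\nu=-x/|x|$ shows that $\beta(x)\le0$ for $|x|\ge2$. So $b$ is a bump with the stated support, and $M_b\le T\circ N$.

It remains to prove the reverse inequality. By monotonicity in $t$, it suffices to do so at points $y_0=(\nu_0,t_0)$ with $t_0\in[-2,-1]$. Let $q$ be a minorant of $G$ at $y_0$, and write $\nabla q(y_0)=(\xi,\xi_0)\in\R^d\times\R$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\nu_0$, and put
\begin{align*}
x=t_0\nu_0-\frac{\xi^\perp}{1+\xi_0}.
\end{align*}
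Then $x\cdot\nu_0=t_0$ and $|x|^2\le5$. Moreover, $(1+\xi_0)x+\xi=-a\nu_0$ with $a=-(1+\xi_0)t_0-\xi\cdot\nu_0\ge1-2\kappa$.

For a unit vector $\nu$, the point $y=(\nu,x\cdot\nu)$ satisfies $|y-y_0|^2\le6|\nu-\nu_0|^2$. Also, $\nu_0\cdot(\nu-\nu_0)=-\frac12|\nu-\nu_0|^2$. Taylor's formula for $q$ therefore gives
\begin{align*}
N(y)-N(y_0)\ge\big((1+\xi_0)x+\xi\big)\cdot(\nu-\nu_0)-3\kappa|\nu-\nu_0|^2=\Big(\frac a2-3\kappa\Big)|\nu-\nu_0|^2\ge0.
\end{align*}
Hence $\beta(x)=N(y_0)$. Since $x\in H_{\nu_0,t_0}$, we obtain $M_b(y_0)\ge T(N(y_0))$.
\end{proof}

We now divide a large semiconvex function among many small bumps.

\begin{lemma}\label{lem:frame}
Let $d\ge2$, $0<R_1<R$ and $\eps>0$. Let $\Phi_1,\ldots,\Phi_m$ be semiconvex semialgebraic functions on $Y_R$. There are functions $M_0$ and $\zeta$ on $Y_R$, with $\zeta=1$ for $|t|\le R_1$, and images $w_1,\ldots,w_m$ such that
\begin{align*}
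\fERT(w_i)=M_0+\zeta\,\Phi_i\qquad\text{and}\qquad0\le w_i\le\eps.
\end{align*}
Each $w_i$ is a finite sum of bumps with disjoint supports in $\{R_1<|x|<R\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Cover $\Sph^{d-1}$ by finitely many caps $\{|\nu-e|<10^{-3}\}$ with unit centers $e$. Assign to the caps pairwise disjoint open spherical shells about the origin inside $\{R_1<|x|<R\}$. Since $d\ge2$, every hyperplane $\{x\cdot\nu=t\}$ with $|t|\le R_1$ meets every shell.

By compactness, we can cover $Y_{R_1}$ by finitely many open sets $U_\alpha\subseteq\R^{d+1}$ as follows. Each $U_\alpha$ is assigned a cap with center $e$, a nonempty open ball $\Delta_\alpha$ in $e^\perp$, and a compact subset $K_\alpha$ of the shell of that cap. For $(\nu,t)\in U_\alpha$, we have $|\nu-e|<10^{-3}$ and $|t|<R$, and the hyperplane $\{x\cdot\nu=t\}$ meets each line $z+\R e$, with $z\in\Delta_\alpha$, at a point of $K_\alpha$.

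Choose semialgebraic $C^2$ functions $\zeta_\alpha\ge0$ with compact support in $U_\alpha$ whose sum $\zeta$ equals $1$ on $Y_{R_1}$. Choose also a semialgebraic $C^2$ function $\eta\ge0$ on $\R$, supported in $[-\frac14,\frac14]$, with $\sum_{k\in\Z}\eta(\,\cdot-k/4)=1$.

\emph{Step 2: positions of the bumps.} The shells are disjoint, so we can treat the caps separately. Fix one cap, let $\alpha$ range over the indices assigned to it, and choose coordinates in which $e=e_d$. For small $r>0$, put
\begin{align*}
Z_\alpha=\{z\in100\,\Z^{d-1}:rz\in\Delta_\alpha\}.
\end{align*}
Then $\#Z_\alpha\to\infty$ as $r\to0$. For $z\in100\,\Z^{d-1}$ and $k\in\Z$, let $\bar k\in\{0,\ldots,19\}$ be the residue of $k$ modulo $20$, and define
\begin{align*}
p_{z,k}=r\,(z,k/4),\qquad o_k=\tfrac32e_d+5\bar k\,e_1,\qquad c_{z,k}=p_{z,k}+r\,o_k.
\end{align*}
Distinct centers $c_{z,k}$ are at least $5r$ apart. Let $\mathcal{I}$ be the finite set of pairs $(z,k)$ for which $p_{z,k}$ is within distance $r$ of $\bigcup_\alpha K_\alpha$. For small $r$, the closed balls of radius $2r$ about the centers indexed by $\mathcal{I}$ are disjoint and lie in the shell.

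\emph{Step 3: splitting the function.} Let $\Phi$ be one of the $\Phi_i$, and extend each $\zeta_\alpha\Phi$ by zero to $\Sph^{d-1}\times\R$. Define
\begin{align}\label{eq:pieces}
G_{z,k}(\nu,\tau)=\frac1\eps\sum_{\alpha:\,z\in Z_\alpha}\frac{(\zeta_\alpha\Phi)(\nu,\,c_{z,k}\cdot\nu+r\tau)}{\#Z_\alpha}\;\eta\left(\frac{\tau+o_k\cdot\nu}{\nu_d}\right),
\end{align}
where the right side is zero for $\nu$ outside the cap.

Write $t=c_{z,k}\cdot\nu+r\tau$. The argument of $\eta$ is then $h/r-k/4$, where $(rz,h)$ is the point of the hyperplane $\{x\cdot\nu=t\}$ above $rz$. This has two consequences. First, $G_{z,k}$ vanishes identically unless $(z,k)\in\mathcal{I}$. Second, summing over $k$ and then over $z$ gives
\begin{align}\label{eq:sumpieces}
\eps\sum_{(z,k)\in\mathcal{I}}G_{z,k}\left(\nu,\frac{t-c_{z,k}\cdot\nu}{r}\right)=\sum_\alpha(\zeta_\alpha\Phi)(\nu,t).
\end{align}

We check the hypotheses of Lemma~\ref{lem:absorb}. Each $G_{z,k}$ is semialgebraic. Since $|o_k|<100$, we have $|o_k\cdot\nu-\frac32|<\frac1{10}$ on the cap. Hence $G_{z,k}$ vanishes for $\tau\notin(-2,-1)$.

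To obtain a minorant of $G_{z,k}$ at a given point, replace $\Phi$ in Eq.~\eqref{eq:pieces} by its minorant at the corresponding point $(\nu,t)$. If $|t|>R$, any minorant of $\Phi$ will do. This works because $\zeta_\alpha$ and $\eta$ are nonnegative. The quantities $c_{z,k}$, $o_k$ and $r$ are bounded, and $\nu_d$ is close to $1$ on the support of $\zeta_\alpha$. So the resulting function has $C^2$ norm at most $C_0/(\eps\min_\alpha\#Z_\alpha)$, where $C_0$ does not depend on $r\le1$, on $(z,k)\in\mathcal{I}$, or on $i$. For small $r$, every $G_{z,k}$ is therefore $\frac1{20}$-semiconvex.

Lemma~\ref{lem:absorb} now gives bumps $b_{z,k}$. Put $w(x)=\eps\sum_{\mathcal{I}}b_{z,k}\big((x-c_{z,k})/r\big)$. By (E1) and Eqs.~\eqref{eq:bump} and \eqref{eq:sumpieces},
\begin{align*}
\fERT(w)(\nu,t)=\eps\sum_{(z,k)\in\mathcal{I}}T\left(2+\frac{t-c_{z,k}\cdot\nu}{r}\right)+\sum_\alpha(\zeta_\alpha\Phi)(\nu,t).
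\end{align*}
The first sum is the same for all $i$. Adding the contributions of all the caps proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collisions}]
It suffices to obtain an error of at most $4\eps$. Choose $R_0<R_1<R$ such that every $f_i$ is supported in $\{|x|<R_0\}$.

\emph{Step 1: approximation.} Let $f$ be the positive or negative part of some $f_i$. Choose $\delta>0$ such that $|f(x)-f(x')|\le\eps$ whenever $|x-x'|\le\delta$, and choose $K>\|f\|_\infty/\delta^2$. Take finitely many points $x_j$ in the compact set $\{f\ge3\eps\}$ such that every point of this set is within distance $\min\{\delta,\sqrt{\eps/K}\}$ of one of them. Put
\begin{align*}
b_j(x)=\big(f(x_j)-2\eps-K|x-x_j|^2\big)_+,\qquad v=\max_jb_j,
\end{align*}
with $v=0$ if the set is empty. Each $b_j$ vanishes at distance $\delta$ or more from $x_j$, and we obtain $f-4\eps\le v\le(f-\eps)_+$.

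Inclusion-exclusion for the superlevel sets gives
\begin{align*}
\fERT(v)=\sum_{J\ne\emptyset}(-1)^{\#J-1}\,\fERT\Big(\min_{j\in J}b_j\Big),
\end{align*}
and the same formula holds for $\cERT$. Each minimum is a bump of the type in Lemma~\ref{lem:dc}. By Eq.~\eqref{eq:bump}, $\cERT(v)=\fERT(v)^\dagger$, and both transforms are differences of semiconvex semialgebraic functions on $Y_R$.

The approximations to the positive and negative parts of $f_i$ have disjoint supports. Let $v_i$ be their difference. Adding a bump of height $a$ with disjoint support raises the constant $\fERT(v_i)(\nu,R)$ by $a$. We can therefore make this constant independent of $i$ by adding finitely many disjoint bumps $(a-K'|x-x'|^2)_+$, with $a\le\eps$, inside $\{R_0<|x|<R_1\}$. We keep the name $v_i$ for the result.

By (E1) and (E2), we can write $F_i:=\fERT(v_i)=\Psi_i-\Psi_i'$, where $\Psi_i$ and $\Psi_i'$ are semiconvex and semialgebraic on $Y_R$. For $|t|>R_1$, the value $F_i(\nu,t)$ does not depend on $i$.

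\emph{Step 2: cancellation.} Apply Lemma~\ref{lem:frame} to the semiconvex functions
\begin{align*}
\Phi_i=\Psi_i'+\sum_{l\ne i}\Psi_l=\sum_l\Psi_l-F_i,
\end{align*}
and put $g_i=v_i+w_i$. The supports of $v_i$ and $w_i$ are disjoint. Hence $\|g_i-f_i\|_\infty\le4\eps$, and $g_i\ge0$ whenever $f_i\ge0$. Moreover,
\begin{align*}
\fERT(g_i)=M_0+\zeta\sum_l\Psi_l+(1-\zeta)F_i.
\end{align*}
The right side does not depend on $i$, because $1-\zeta$ vanishes for $|t|\le R_1$.

Finally, the identity $\cERT=\fERT^\dagger$ holds for bumps and for the maxima $v$ above. It is preserved under sums with disjoint supports. By (E2), and since $\dagger$ is an involution, it is also preserved under a change of sign. So it holds for each $g_i$. The ceiling transforms of the $g_i$ therefore agree, and so do their ERTs.
\end{proof}

\subsection{Proof of Proposition \ref{prop:definable}}\label{app:definable}

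\begin{proof}
Suppose that $\psi$ is definable on $[a,b]$, where $a<b$. By Theorem~\ref{thm:collisions} and (E2), there are distinct semialgebraic images $g_1$ and $g_2$ with values in $[0,1]$ and equal ERTs. Let $K\subset B$ be a closed ball containing their supports, and put
\begin{align*}
f_i=\psi^{-1}\circ\Big(\psi(a)\one_K+\big(\psi(b)-\psi(a)\big)g_i\Big).
\end{align*}
On $K$, the inner function takes values in $[\psi(a),\psi(b)]$, where $\psi^{-1}$ is definable. Outside $K$, it vanishes. So $f_1$ and $f_2$ are distinct members of $\DD$. By (E2) and (E3),
\begin{align*}
\ERT_\psi(f_i)=\ERT\big(\psi(a)\one_K\big)+\big(\psi(b)-\psi(a)\big)\ERT(g_i),
\end{align*}
which does not depend on $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edges}}

\begin{proof}
Assume (i). Theorem~\ref{thm:collisions} gives continuous semialgebraic images $g_1$ and $g_2$ with equal ERTs that are within $\eps/2$ of $f-g$ and of $0$, respectively. The constructible image $c=\frac\eps2\lfloor2g/\eps\rfloor$ is within $\eps/2$ of $g$. By (E3), the images $f'=c+g_1$ and $g'=c+g_2$ satisfy (ii).

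Uniform limits of continuous functions are continuous. For the converse, it therefore suffices to show that $h=f-g$ is continuous whenever $\ERT(f)=\ERT(g)$.

\emph{Step 1: two linear constraints on $h$.} If a bounded definable function $v$ is continuous and monotone on $(a,b)$, then Eq.~\eqref{eq:integrals} gives $\int_{(a,b)}v\,[d\chi]=-\frac12(v(a+)+v(b-))$. Hence the averaged integral is linear on lines and rays. For a line or an open ray $\rho$, put
\begin{align*}
I(\rho)=\int_{\rho\cap B}f\,[d\chi]-\int_{\rho\cap B}g\,[d\chi].
\end{align*}
For an open ray starting at $x$, we obtain
\begin{align}\label{eq:ray}
I(\rho)=-\frac{h(x+)}2+\sum_{p\in\rho}\left(h(p)-\frac{h(p-)+h(p+)}2\right),
\end{align}
where the limits are taken along $\rho$. For a line, the same formula holds without the first term.

The two closed half-planes bounded by a line $L$ cover the plane and intersect in $L$. By additivity, equality of the ERTs gives
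\begin{align}\label{eq:lines}
I(L)=0\qquad\text{for every line }L.
\end{align}

Next, fix $x$, and let $\rho_\theta$ be the open ray from $x$ at angle $\theta$. Let $H_\theta$ be the closed half-plane formed by $x$ and the rays with angles in $[\theta,\theta+\pi]$. With $\phi_s$ as in Eq.~\eqref{eq:phi}, the function $j_s(\theta)=\int_{\rho_\theta}\phi_s\,d\chi$ is a step function on the circle, and
\begin{align*}
\int_{H_\theta\setminus\rho_\theta}\phi_s\,d\chi=\phi_s(x)+\int_{(\theta,\theta+\pi]}j_s\,d\chi.
\end{align*}
A small increase of $\theta$ adds and removes half-open arcs on which $j_s$ is constant. So this expression is right continuous in $\theta$. It is uniformly bounded by (O3), and its integral over $s$ is $-I(\rho_\theta)$ because the ERTs agree on $H_\theta$. By dominated convergence, $I(\rho_\theta)$ is right continuous. The mirror argument gives left continuity. Thus
\begin{align}\label{eq:rays}
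\theta\mapsto I(\rho_\theta)\text{ is continuous for every starting point }x.
\end{align}

\emph{Step 2: curved edges.} Write $h=\sum_jv_j\one_{A_j}$. By (O1), there is a finite planar graph such that each $\one_{A_j}$ is constant on every open edge and on every component of the complement of the graph. We can take the edges to be bounded definable $C^2$ arcs, each of which is straight or has nowhere vanishing curvature. Along an edge, let $h^0$ be the value of $h$, and let $h^+$ and $h^-$ be its limits from the two sides. Each of these is the restriction of a continuous function on $\R^2$. A transversal crossing at $p$ contributes
\begin{align*}
\delta(p)=h^0(p)-\tfrac12\big(h^+(p)+h^-(p)\big)
\end{align*}
to the sum in Eq.~\eqref{eq:ray}.

A curved edge is the envelope of its tangent lines. Hence no interval of these lines can pass through one vertex or be tangent to the graph at a second point. By o-minimality, for all but finitely many points $p$ of the edge, the tangent line $L$ at $p$ avoids the vertices and crosses the graph transversally away from $p$.

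Translate such a line $L$ slightly. The contributions away from $p$ vary continuously. On one side of $L$, there is no contribution near $p$. On the other side, there are two crossings, whose total contribution tends to $2\delta(p)$. For $L$ itself, the contribution is $h^0(p)-h^+(p)$, where $+$ denotes the side of the edge on which $L$ lies. By Eq.~\eqref{eq:lines}, these three quantities are equal, so $h^+(p)=h^0(p)=h^-(p)$. By continuity, this holds along the whole edge. Thus $h$ is continuous at every point of a curved edge.

\emph{Step 3: straight edges.} Let $x$ vary in a straight edge $e$, and measure angles from the direction of $e$. By Eq.~\eqref{eq:ray}, $I(\rho_0)=-\frac12h^0(x)+c_0$, where $c_0$ does not depend on $x\in e$.

For small $\theta>0$, the ray $\rho_\theta$ avoids the vertices. The straight edges that it crosses are exactly those that meet the open upper half-plane and whose closures meet $\rho_0$. As $\theta\downarrow0$, each crossing converges to the point where the closure of that edge meets $\rho_0$. These edges and points do not depend on $x\in e$, and curved edges contribute nothing by Step 2. Hence $I(\rho_\theta)\to-\frac12h^+(x)+c_+$, where $+$ is the upper side and $c_+$ does not depend on $x$.

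By Eq.~\eqref{eq:rays}, $h^+-h^0$ is constant along $e$. The same holds for $h^--h^0$. Call $e$ active if these two constants are not both zero.

\emph{Step 4: vertices.} The set $\Sigma$ of discontinuities of $h$ now consists of the active edges and some vertices. Suppose that $\Sigma$ is nonempty, and let $p$ be an extreme point of the convex hull of $\overline\Sigma$. Then $p$ is a vertex, and no two active edges leave $p$ in opposite directions.

The active edges cut a small punctured disk about $p$ into sectors. If there are none at $p$, we regard the punctured disk as a single sector. Within each sector, $h$ has a limit at $p$, because its continuous pieces agree along the edges that are not active. Let $h_p(\theta)$ be this limit for the sector containing the direction $\theta$. For an active edge leaving $p$ in direction $\omega$, let $\delta_\omega$ be its constant value of $\delta$.

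For all but finitely many $\theta$, the line through $p$ in direction $\theta$ contains no other vertex. Comparing it with its small translates to either side and using Eq.~\eqref{eq:lines}, we obtain
\begin{align}\label{eq:vertex}
h(p)-\frac{h_p(\theta)+h_p(\theta+\pi)}2=\sum_{\omega\in(\theta,\theta+\pi)}\delta_\omega=\sum_{\omega\in(\theta-\pi,\theta)}\delta_\omega.
\end{align}
Suppose that an active edge leaves $p$ in direction $\omega$. As $\theta$ increases past $\omega$, the two sums change by $-\delta_\omega$ and $+\delta_\omega$, since no active edge has direction $\omega+\pi$. Hence $\delta_\omega=0$, and the left side of Eq.~\eqref{eq:vertex} does not change. The term $h_p(\theta+\pi)$ does not change either, so $h_p$ has no jump at $\omega$. Together with $\delta_\omega=0$, this makes both constants $h^\pm-h^0$ vanish on the edge, which contradicts its being active.

So no active edge ends at $p$. Then $h_p$ is constant, and Eq.~\eqref{eq:vertex} gives $h_p=h(p)$. Thus $h$ is continuous on a neighborhood of $p$, contradicting $p\in\overline\Sigma$. We conclude that $\Sigma$ is empty.
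\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}
Under $H_0$, the losses $\mathcal{L}_0,\ldots,\mathcal{L}_\Pi$ are exchangeable, which gives the bound on the level.

Suppose that $\mathbb{P}^{(1)}\ne\mathbb{P}^{(2)}$. By Theorem~\ref{thm:criterion}, $X$ is injective. An injective Borel map between standard Borel spaces sends Borel sets to Borel sets \citep[Section 15.A]{kechris1995}. Hence the two laws of $X$ are distinct.

Let $\mu_{jk}=\mathbb{E}\|X(g)-X(g')\|$ for independent $g\sim\mathbb{P}^{(j)}$ and $g'\sim\mathbb{P}^{(k)}$. Separable Hilbert spaces have strong negative type \citep[Theorem 3.16]{lyons2013}. This means that distinct laws with finite first moments satisfy
\begin{align}\label{eq:energy}
2\mu_{12}>\mu_{11}+\mu_{22}.
\end{align}
For any fixed labeling, the loss is an average of $n(n-1)$ square-integrable distances, each independent of all but $O(n)$ of the others. Its variance is therefore $O(1/n)$, uniformly over labelings. In particular, $\mathcal{L}_0\to\frac12(\mu_{11}+\mu_{22})$ in probability.

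After a uniform permutation, the fraction of each new group that comes from the first sample tends to $\frac12$ in probability. So $\mathcal{L}_k\to\frac14(\mu_{11}+2\mu_{12}+\mu_{22})$ in probability for each $k\ge1$. By Eq.~\eqref{eq:energy}, the probability that $\mathcal{L}_0<\min_{1\le k\le\Pi}\mathcal{L}_k$ tends to $1$. The test rejects on this event.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baryshnikov and Ghrist(2010)]{baryshnikov2010}
Y.~Baryshnikov and R.~Ghrist. Euler integration over definable functions. \emph{Proceedings of the National Academy of Sciences}, 107(21):9525--9530, 2010.

\bibitem[Baryshnikov et~al.(2013)]{baryshnikov2013}
Y.~Baryshnikov, R.~Ghrist, and M.~Wright. Hadwiger's theorem for definable functions. \emph{Advances in Mathematics}, 245:573--586, 2013.

\bibitem[Curry et~al.(2022)]{curry2022}
J.~Curry, S.~Mukherjee, and K.~Turner. How many directions determine a shape and other sufficiency results for two topological transforms. \emph{Transactions of the American Mathematical Society, Series B}, 9(32):1006--1043, 2022.

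\bibitem[Ghrist et~al.(2018)]{ghrist2018}
R.~Ghrist, R.~Levanger, and H.~Mai. Persistent homology and Euler integral transforms. \emph{Journal of Applied and Computational Topology}, 2(1):55--60, 2018.

\bibitem[Ji(2023)]{ji2023}
M.~Ji. On the injectivity of Euler integral transforms with hyperplanes and quadric hypersurfaces. arXiv:2312.10002, 2023.

\bibitem[Ji and Meng(2023)]{jimeng2023}
M.~Ji and K.~Meng. Euler characteristics and homotopy types of definable sublevel sets, with applications to topological data analysis. arXiv:2309.03142, 2023.

\bibitem[Jiang et~al.(2020)]{jiang2020}
Q.~Jiang, S.~Kurtek, and T.~Needham. The weighted Euler curve transform for shape and image analysis. In \emph{Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition Workshops}, 2020.

\bibitem[Kechris(1995)]{kechris1995}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

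\bibitem[Kirveslahti and Mukherjee(2023)]{kirveslahti2023}
H.~Kirveslahti and S.~Mukherjee. Representing fields without correspondences: the lifted Euler characteristic transform. \emph{Journal of Applied and Computational Topology}, 2023. arXiv:2111.04788.

\bibitem[Kolchin(1968)]{kolchin1968}
E.~R. Kolchin. Algebraic groups and algebraic dependence. \emph{American Journal of Mathematics}, 90(4):1151--1164, 1968.

\bibitem[Lebovici(2022)]{lebovici2022}
V.~Lebovici. Hybrid transforms of constructible functions. arXiv:2111.07829, version of November 2022.

\bibitem[Lyons(2013)]{lyons2013}
R.~Lyons. Distance covariance in metric spaces. \emph{The Annals of Probability}, 41(5):3284--3305, 2013.

\bibitem[Meng et~al.(2023)]{meng2023}
K.~Meng, M.~Ji, J.~Wang, K.~Ding, H.~Kirveslahti, A.~Eloyan, and L.~Crawford. Statistical inference on grayscale images via the Euler-Radon transform. arXiv:2308.14249, 2023.

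\bibitem[Pereira and Pirio(2015)]{pereira2015}
J.~V. Pereira and L.~Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.

\bibitem[Robinson and Turner(2017)]{robinson2017}
A.~Robinson and K.~Turner. Hypothesis testing for topological data analysis. \emph{Journal of Applied and Computational Topology}, 1:241--261, 2017.

\bibitem[Rousseeuw and Ruts(1999)]{rousseeuw1999}
P.~J. Rousseeuw and I.~Ruts. The depth function of a population distribution. \emph{Metrika}, 49:213--244, 1999.

\bibitem[Schapira(1995)]{schapira1995}
P.~Schapira. Tomography of constructible functions. In \emph{Applied Algebra, Algebraic Algorithms and Error-Correcting Codes}, pages 427--435. Springer, 1995.

\bibitem[Schneider(2014)]{schneider2014}
R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem[Sz\'ekely and Rizzo(2013)]{szekely2013}
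G.~J. Sz\'ekely and M.~L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143(8):1249--1272, 2013.

\bibitem[Turner et~al.(2014)]{turner2014}
K.~Turner, S.~Mukherjee, and D.~M. Boyer. Persistent homology transform for modeling shapes and surfaces. \emph{Information and Inference}, 3(4):310--344, 2014.

\bibitem[van~den Dries(1998)]{dries1998}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
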